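# How far flatness extends beyond location-scale-shape models: a sharp lower bound on the rank of the Wasserstein curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The location-scale-shape model is flat under the Wasserstein metric whatever its base density. We study how far this property extends to models obtained by pushing a base density forward along a smooth family of diffeomorphisms in $\mathbb R^d$ that has a location parameter. Let $r$ be the rank of the Gauss map of the family at a given parameter. We prove that if $r>d$, then the curvature tensor there has rank at least $r-d+1$ for an open dense set of positive continuous base densities on a compact convex set. The bound is attained for all $r>d\ge1$, and there are models with $r=d$ and arbitrarily many parameters that are flat for every such density. On the line, flatness for all these densities is equivalent to $r\le1$, and we give a local normal form when a scale parameter is present.

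**Keywords:** Wasserstein information matrix, transformation model, Gauss map, Chern–Kuiper inequality, Wakeby distribution

## 1 Introduction

The Wasserstein information matrix of Li and Zhao [8] makes a statistical model a Riemannian manifold by restricting Otto's metric [10] to it. The resulting geometry is known for several classical models. Univariate location-scale models are flat and totally geodesic [8]. The multivariate Gaussian model has nonnegative, nonzero curvature [14]. Affine deformation models with a general base density are studied in [1].

Fukushi, Nakanishi-Ohno and Matsuda [3] added a tail parameter to the univariate location-scale model. They proved that the enlarged model is flat, although it is not totally geodesic. Their theorem holds for every base density with the required moments and regularity, so it describes a property of the transformations alone. This suggests asking which other families of transformations have that property, and how many shape parameters they can carry.

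For one fixed base density, flatness does not limit the number of nonlinear parameters (Remark 2). The classical tool is the Chern–Kuiper inequality [2]. For a Euclidean submanifold of codimension $p$, it bounds the rank $c$ of the curvature tensor by $c\ge r-p$, where $r$ is the rank of the Gauss map. A statistical model has infinite codimension, so this inequality says nothing about it.

We show that for a generic base density, the dimension $d$ of the sample space takes the place of the codimension. We consider smooth families with a location parameter, and positive continuous base densities on a compact convex set.

- If $r>d$, then $c\ge r-d+1$ for an open dense set of base densities (Theorem 1). Flatness for all base densities therefore allows at most $d$ nonlinear parameters, locally on a dense open set.
- For $d=1$, the model is flat for all base densities if and only if $r\le1$. With a scale parameter, such families have an explicit local form (Theorem 2).
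- The threshold $d$ and the bound $r-d+1$ are sharp in every dimension (Theorem 3). In particular, the model of [3] extends to flat models with arbitrarily many parameters. By contrast, adding a second tail term of the same form, with its own index, destroys flatness for every base density.

Submanifolds with Gauss map of rank one are classically known to be flat, and their local structure is known [4, 13]. Flat nonlinear regression models, for a given design, are discussed in [6, 11]. Our contribution is the lower bound, which yields the converse to the classical flatness statement, together with the examples that attain it.

Section 2 recalls the metric and the model of [3]. Section 3 introduces transformation models and shows how their metric depends on the base measure. Section 4 proves the three theorems, and Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Wasserstein information matrix

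Let $\{p_\theta\mid\theta\in\Theta\}$ be a model on $\mathbb R^d$, with $\Theta\subset\mathbb R^n$ open. For $X\in\mathbb R^n$, write $\partial_X$ for the derivative in $\theta$ along $X$. The Wasserstein score $\Phi_X$ solves $\nabla\cdot(p_\theta\nabla\Phi_X)=-\partial_Xp_\theta$, and the Wasserstein metric is $g(X,X)=\mathbb E_\theta|\nabla\Phi_X|^2$ [8].

Suppose that $p_\theta=(T_\theta)_\#\nu$ for a probability measure $\nu$ and diffeomorphisms $T_\theta$. In weak form, the score equation says that $\nabla\Phi_X$ is the $L^2(p_\theta)$-projection of the velocity $\partial_XT\circ T_\theta^{-1}$ onto the closure of the gradients. Hence the metric is

$$
g_\nu(X,X)=\sup_\varphi\int\Big(2\langle\nabla\varphi(T_\theta),\partial_XT\rangle-|\nabla\varphi(T_\theta)|^2\Big)d\nu\ \le\ \int|\partial_XT|^2d\nu, \tag{1}
$$

where $\varphi$ ranges over smooth functions with bounded gradient. We use this formula for every $\nu$, and write $g_f$ when $\nu$ has density $f$.

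Equality holds in (1) in two cases.

- If $\nu$ has finite support, a gradient can take any values at the images of the atoms.
- If $T_\theta$ acts on each coordinate separately, as it always does when $d=1$, the velocity is an $L^2$-limit of fields $(\psi_1(x_1),\dots,\psi_d(x_d))$ with $\psi_i\in C_c^\infty(\mathbb R)$. These fields are gradients.

In both cases $g_\nu$ is induced by the map $\theta\mapsto T_\theta\in L^2(\nu;\mathbb R^d)$. Where this map is a smooth immersion, the curvature tensor is given by the Gauss equation

$$
R(X,Y,Z,W)=\langle\beta(X,Z),\beta(Y,W)\rangle_{L^2(\nu)}-\langle\beta(X,W),\beta(Y,Z)\rangle_{L^2(\nu)}. \tag{2}
$$

Here $\beta(X,Y)$ is the component of $\partial_X\partial_YT$ orthogonal to $\partial_1T,\dots,\partial_nT$.

Whenever $g_\nu$ is positive definite at $\theta$, we define the **curvature rank** $c_\nu(\theta)$ as the rank of the linear map $X\mapsto R(X,\cdot,\cdot,\cdot)$. The metric is flat exactly when $c_\nu\equiv0$.

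### 2.2 Location-scale-shape model

Put

$$
h_\xi(z)=\int_0^ze^{\xi y}dy,\qquad h^{(j)}_\xi(z)=\partial_\xi^jh_\xi(z)=\int_0^zy^je^{\xi y}dy .
$$

The model of [3] is the push-forward of a density $f$ by $\mu+\sigma h_\xi$, where $\mu\in\mathbb R$, $\sigma>0$ and $\xi\in\Xi$. We take $\Xi$ to be an open interval containing $0$, and the moment generating function of $f$ is assumed finite on $2\Xi$. The Gumbel and exponential densities give the generalized extreme value and generalized Pareto models.

The constant $1$ and the functions $h_\xi^{(j)}$, for $\xi\in\mathbb R$ and $j\ge0$, are linearly independent on every set of positive measure. This follows from analyticity and differentiation in $z$.

## 3 Transformation models

Fix a compact convex set $K\subset\mathbb R^d$ with nonempty interior, and an open set $\Omega\supset K$. Let $\mathcal D(K)$ be the set of positive continuous probability densities on $K$, with the uniform norm.

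**Definition 1.** A *transformation family* is a smooth map $T:\Theta\times\Omega\to\mathbb R^d$ such that, for every $\theta$:

- (T1) $T_\theta$ is a diffeomorphism of $\Omega$ onto an open set;
- (T2) $\partial_1T,\dots,\partial_nT$ are linearly independent in $C(K;\mathbb R^d)$;
- (T3) their span $V_\theta$ contains the constant maps.

We call $\{(T_\theta)_\#f\}$ the *transformation model* generated by $f$. The **Gauss rank** of $T$ is

$$
r(\theta)=n-\dim N_\theta,\qquad N_\theta=\{X\mid\partial_X\partial_YT\in V_\theta\ \text{for all }Y\}.
$$

Condition (T3) holds whenever there is a location parameter. The space $N_\theta$ is the kernel of the differential of the Gauss map $\theta\mapsto V_\theta$. Thus $r$ depends neither on the coordinates nor on $f$. It is lower semicontinuous and bounded, so it is locally constant on a dense open set.

**Example 1.** (Polynomially modulated tail) Let $d=1$ and

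$$
T_\theta(z)=\mu+\int_0^zQ(y)e^{\xi y}dy=\mu+\sum_{j=0}^{\ell}\sigma_jh_\xi^{(j)}(z),
$$

where $Q(y)=\sum_j\sigma_jy^j$ ranges over the positive polynomials of even degree exactly $\ell$. The case $\ell=0$ is the model of [3]. Since $\sigma_\ell\ne0$, we have $V_\theta=\operatorname{span}(1,h_\xi,\dots,h_\xi^{(\ell+1)})$. This space depends only on $\xi$ and does not contain $h_\xi^{(\ell+2)}$. Hence $n=\ell+3$ and $r=1$.

**Example 2.** (Several tail indices) Let $d=1$ and

$$
T_\theta=\mu+\sum_{j=1}^s\sigma_jh_{\xi_j},\qquad\sigma_j>0,\quad\xi_1<\dots<\xi_s .
$$

Here $n=2s+1$, and $V_\theta$ is spanned by $1$ and all the $h_{\xi_j}$ and $h^{(1)}_{\xi_j}$. We have

$$
\partial_X\partial_YT\equiv\sum_j\sigma_j\,d\xi_j(X)\,d\xi_j(Y)\,h^{(2)}_{\xi_j}\pmod{V_\theta}, \tag{3}
$$

so $r=s$. For $s=2$ and exponential $f$, this is the Wakeby distribution [5] with positive coefficients.

**Example 3.** (Products) Given $d$ univariate families with separate parameters, put $T_\theta(z)=(T^1_{\theta^1}(z_1),\dots,T^d_{\theta^d}(z_d))$. The Gauss ranks add. Equality holds in (1), so $g_f$ is the Riemannian product of the metrics generated by the marginals of $f$. This does not require $f$ to be a product density.

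The following classical fact shows that $r$ bounds the number of nonlinear parameters. We include a proof because our ambient space is infinite-dimensional.

**Proposition 1.** *If $r$ is constant near a point, there are local coordinates $(\xi,\sigma)\in\mathbb R^r\times\mathbb R^{n-r}$ in which $V_\theta$ depends only on $\xi$ and $T_\theta=A_0(\xi)+\sum_j\sigma_jA_j(\xi)$ on $K$.*

*Proof.* The Gauss map has constant rank. Hence there are local coordinates $(\xi,y)$ in which $V_\theta=V(\xi)$ and $N_\theta$ is spanned by the $\partial/\partial y_j$.

For a section $v$ of $V$, the class of $\partial_{\xi_i}v$ modulo $V(\xi)$ depends only on the value $v(\xi)$. Let $L(\xi)\subset V(\xi)$ be the subspace on which all these classes vanish. By the definition of $N_\theta$, we have $\partial_XT\in L(\xi)$ exactly when $X\in N_\theta$. Thus $\dim L(\xi)=n-r$ and $T(\xi,y)-T(\xi,0)\in L(\xi)$.

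Expand this difference in a smooth frame $A_j(\xi)$ of $L$, with coefficients $\sigma_j$. By (T2), the map $(\xi,y)\mapsto(\xi,\sigma)$ is a local diffeomorphism. ∎

For $d\ge2$, formula (2) is not available for a general density. The next lemma allows us to work with finitely supported measures instead.

**Lemma 1.** *Let $T$ be a transformation family.*

(a) *The metric $g_\nu$ is smooth in $\theta$. Each of its derivatives is locally bounded, uniformly over all probability measures $\nu$ on $K$.*

(b) *At a fixed $\theta$, the metric $g_f$ and each of its derivatives are continuous in $f\in\mathcal D(K)$, and real analytic along segments of $\mathcal D(K)$.*

(c) *If probability measures $\nu_m$ on $K$ converge weakly to a finitely supported $\nu$, then $g_{\nu_m}\to g_\nu$ locally uniformly with all derivatives.*

*Proof.* Put $J=D_zT_\theta$, $M=(J^\top J)^{-1}$ and $b_X=J^{-1}\partial_XT$. By (T1), every $u\in C^\infty(\Omega)$ agrees near $K$ with $\varphi\circ T_\theta$ for some $\varphi\in C_c^\infty(\mathbb R^d)$. Hence

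$$
g_\nu(X,X)=\sup_u\int\big(2\langle\nabla u,b_X\rangle-\langle\nabla u,M\nabla u\rangle\big)d\nu .
$$

(a) Let $P$ be the projection of $L^2(\nu;\mathbb R^d)$ onto the closure $H$ of the gradients. It does not depend on $\theta$, and

$$
g_\nu(X,X)=\langle Pb_X,A^{-1}Pb_X\rangle,\qquad A=PM|_H .
$$

On a compact subset of $\Theta$, the matrix $M$ is uniformly positive definite, and all $\theta$-derivatives of $M$ and $b_X$ are bounded on $K$. So $A^{-1}$ and all derivatives of $A$ and $Pb_X$ have bounds independent of $\nu$. Differentiating the formula proves (a).

(b) For $f\in\mathcal D(K)$, take $P$ and $H$ with respect to Lebesgue measure on $K$. The same formula then holds with $fM$ and $fb_X$ in place of $M$ and $b_X$. Every derivative of $g_f$ is a finite sum of products of $A^{-1}$ and factors that are bounded and linear in $f$. Operator inversion is analytic, which proves (b).

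(c) Fix $\theta$ and $X$. The inequality in (1) gives $\limsup g_{\nu_m}(X,X)\le g_\nu(X,X)$. Testing (1) with one function $\varphi$ such that $\nabla\varphi(T_\theta)=\partial_XT$ on the support of $\nu$ gives $\liminf g_{\nu_m}(X,X)\ge g_\nu(X,X)$. This pointwise convergence, together with (a) and the Arzelà–Ascoli theorem, proves (c). ∎

## 4 Intrinsic and extrinsic Wasserstein geometry of transformation models

We first prove the lower bound for one finitely supported measure, by differentiating the Gauss equation twice with respect to the masses of the atoms. We need a standard observation.

**Lemma 2.** *Let $L(t)$ be a $C^1$ family of matrices with $\operatorname{rank}L(t)\le\operatorname{rank}L(0)$ for $t$ near $0$. Then $L'(0)$ maps $\ker L(0)$ into $\operatorname{im}L(0)$.*

*Proof.* Let $L(0)y_1,\dots,L(0)y_m$ be a basis of the image. Suppose that $L(0)x=0$ and that $L'(0)x$ is not in the image. Then $L(t)y_1,\dots,L(t)y_m$ and $L(t)x/t$ are independent for small $t\neq0$, a contradiction. ∎

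**Proposition 2.** *Let $T$ be a transformation family with $r(\theta)>d$. There is a finitely supported probability measure $\nu$ on $K$ such that $g_\nu$ is positive definite at $\theta$ and $c_\nu(\theta)\ge r(\theta)-d+1$.*

*Proof.* The point $\theta$ is fixed, and we omit it from the notation. Let $t_z$ be the $d\times n$ matrix with columns $\partial_iT(z)$. It has rank $d$ by (T3).

*Step 1: choice of the atoms.* The first and second $\theta$-derivatives of $T$ span a finite-dimensional space $E\subset C(K;\mathbb R^d)$. Choose a finite set $S_0\subset K$ such that restriction to $S_0$ is injective on $E$. Then $G_0=\sum_{z\in S_0}t_z^\top t_z$ is positive definite.

The $d\times d$ matrix $t_zG_0^{-1}t_w^\top$ is continuous on $K\times K$ and positive definite when $z=w$. So there is $\delta>0$ such that it is invertible whenever $|z-w|<\delta$. Call such points *adjacent*. Since $K$ is convex, we can enlarge $S_0$ to a finite set $S$ in which any two points are joined by a chain of adjacent points.

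For $a\in(0,\infty)^S$, consider the measure $\sum_za_z\delta_z$. We need not normalize it, because normalization only multiplies $g$ and $R$ by a constant. Put

$$
G=\sum_za_zt_z^\top t_z,\qquad k(z,w)=t_zG^{-1}t_w^\top,\qquad B_z(X,Y)=\partial_X\partial_YT(z).
$$

The metric $G$ is positive definite, and the value of $\beta$ at $z$ is

$$
\beta_z=B_z-t_zG^{-1}\sum_wa_wt_w^\top B_w .
$$

By (2), $R=\sum_za_zR_z$, where

$$
R_z(X,Y,Z,W)=\langle\beta_z(X,Z),\beta_z(Y,W)\rangle-\langle\beta_z(X,W),\beta_z(Y,Z)\rangle .
$$

These quantities are rational in $a$, and

$$
\frac{\partial\beta_z}{\partial a_w}=-k(z,w)\beta_w,\qquad\frac{\partial R}{\partial a_w}=R_w . \tag{4}
$$

The first identity follows from $\partial G/\partial a_w=t_w^\top t_w$. It shows that $\partial\beta/\partial a_w$ takes values in $V$. Since $\beta$ is orthogonal to $V$, the second identity follows.

Let $N_z=\{X\mid\beta_z(X,\cdot)=0\}$ and $\Delta=\{X\mid R(X,\cdot,\cdot,\cdot)=0\}$. By the choice of $S_0$,

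$$
\bigcap_{z\in S}N_z=N\subset\Delta . \tag{5}
$$

By its symmetries, $R$ vanishes as soon as any one argument lies in $\Delta$. Our goal is to find $a$ with $\dim\Delta\le\dim N+d-1$.

*Step 2: choice of the masses.* Let $O\subset(0,\infty)^S$ be the set of $a$ at which:

- the map $X\mapsto R(X,\cdot,\cdot,\cdot)$ attains its maximal rank over $(0,\infty)^S$;
- each linear map $\beta_z:\operatorname{Sym}^2\mathbb R^n\to\mathbb R^d$ attains its maximal rank over $(0,\infty)^S$;
- $k(z,w)$ is invertible for all adjacent $z,w\in S$.

For adjacent points, the rational function $\det k(z,w)$ is not identically zero, since it is nonzero when $a$ is the indicator of $S_0$. So each of these finitely many conditions is open, and holds off the zero set of a nonzero rational function. Thus $O$ is open and nonempty, and $\Delta$ is a smooth vector bundle over $O$. From now on $a\in O$.

*Step 3: the first variation.* Let $X,Y\in\Delta$ and $Z,W\in\mathbb R^n$. Extend $X$ to a local section $X(a)$ of $\Delta$, and keep $Y,Z,W$ fixed. Differentiating $R(X(a),Z,Y,W)=0$ in $a_z$ gives

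$$
R_z(X,Z,Y,W)+R(\partial X/\partial a_z,Z,Y,W)=0 .
$$

The second term vanishes because $Y\in\Delta$. Therefore, throughout $O$ and for every $z\in S$,

$$
\langle\beta_z(X,Y),\beta_z(Z,W)\rangle=\langle\beta_z(X,W),\beta_z(Y,Z)\rangle\qquad(X,Y\in\Delta;\ Z,W\in\mathbb R^n). \tag{6}
$$

In particular,

$$
\langle\beta_z(X,X),\beta_z(W,W)\rangle=|\beta_z(X,W)|^2\qquad(X\in\Delta). \tag{7}
$$

*Step 4: the second variation.* We claim that

$$
\Delta\cap N_z=N\qquad\text{for every }z\in S. \tag{8}
$$

Let $X\in\Delta\cap N_z$, and let $w$ be adjacent to $z$. Extend $X$ to a local section of $\Delta$ and differentiate (7) in $a_w$. Since $\beta_z(X,\cdot)=0$ at the point of differentiation, only one term survives. By (4), it gives

$$
\langle k(z,w)\beta_w(X,X),\beta_z(W,W)\rangle=0\qquad\text{for all }W .
$$

By polarization, $k(z,w)\beta_w(X,X)$ is orthogonal to the image of $\beta_z:\operatorname{Sym}^2\mathbb R^n\to\mathbb R^d$.

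On the other hand, this linear map has maximal rank, and $X\otimes X$ lies in its kernel. Lemma 2 and (4) show that $k(z,w)\beta_w(X,X)$ belongs to its image. This vector is therefore zero.

Since $k(z,w)$ is invertible, $\beta_w(X,X)=0$, and (7) at $w$ gives $X\in N_w$. Following chains of adjacent points, we get $X\in N_w$ for all $w\in S$. Now (5) proves (8).

*Step 5: counting dimensions at one atom.* We use the regular-element argument from the theory of flat bilinear forms [9]. Fix $z$, and choose $X_0\in\Delta$ so that

$$
L_z=\beta_z(X_0,\cdot)|_\Delta:\Delta\to\mathbb R^d
$$

has the largest possible rank. Let $Y\in\ker L_z$. Lemma 2, applied to $\beta_z(X_0+tY,\cdot)|_\Delta$, gives $\beta_z(Y,Y)\in\operatorname{im}L_z$. For $X\in\Delta$, equation (6) gives

$$
\langle L_zX,\beta_z(Y,Y)\rangle=\langle\beta_z(X_0,Y),\beta_z(X,Y)\rangle=0 .
$$

Thus $\beta_z(Y,Y)=0$, and $Y\in N$ by (7) and (8). Hence $\ker L_z=N$, so $\dim\Delta\le\dim N+d$.

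*Step 6: excluding equality.* Suppose that $\dim\Delta=\dim N+d$. Then $L_z$ is onto for every $z$. Fix $z$ and the corresponding $X_0$. Every vector of $\mathbb R^n$ is the sum of an element of $\Delta$ and a vector $W$ with $\beta_z(X_0,W)=0$. For such $W$, equation (6) gives

$$
\langle L_zX,\beta_z(Z,W)\rangle=\langle\beta_z(X_0,W),\beta_z(X,Z)\rangle=0\qquad(X\in\Delta,\ Z\in\mathbb R^n).
$$

Since $L_z$ is onto, $W\in N_z$. Hence $\mathbb R^n=\Delta+N_z$.

The tensor $R_z$ vanishes if one argument is in $N_z$. By (6), it also vanishes if all arguments are in $\Delta$. So $R_z=0$ for every $z$, which gives $R=0$ and $\Delta=\mathbb R^n$. Then $r=n-\dim N=d$, contrary to the hypothesis.

We conclude that $n-\dim\Delta\ge r-d+1$. ∎

We can now prove the lower bound for densities.

**Theorem 1.** *Let $T$ be a transformation family and let $r(\theta)>d$. The set of $f\in\mathcal D(K)$ for which $g_f$ is positive definite at $\theta$ and*

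$$
c_f(\theta)\ \ge\ r(\theta)-d+1
$$

*is open and dense in $\mathcal D(K)$.*

*Remark 1.* Condition (T3) cannot simply be dropped. For $d=1$, choose $n$ disjoint subintervals of $K$, and independent smooth functions $\phi_j,\psi_j$ supported in the $j$th. For small $\xi$, the family $z+\sum_j(\xi_j\phi_j+\xi_j^2\psi_j)$ has $r=n$. Its metric has the form $\sum_jm_j(\xi_j)d\xi_j^2$, so it is flat for every $f\in\mathcal D(K)$.

*Remark 2.* Exceptional densities do occur. Let $d=1$, fix $f\in\mathcal D(K)$, and let $e_1,e_2,\dots$ be its orthonormal polynomials of positive degree. For bounded $\Omega$ and small $\varepsilon>0$, the family

$$
\mu+z+\varepsilon\sum_{j=1}^s(e_{2j-1}\cos\xi_j+e_{2j}\sin\xi_j)
$$

has $r=s$, while $g_f=d\mu^2+\varepsilon^2\sum_jd\xi_j^2$ is flat.

*Proof of Theorem 1.* The entries of $(\det g)R$ at $\theta$ are polynomials in the derivatives of $g$ of order at most two. Regard $(\det g)R$ as an $n\times n^3$ matrix, and let $F_1,F_2,\dots$ be its minors of order $r-d+1$, each multiplied by $\det g$. Since $g_f$ is positive semidefinite, the set in the theorem is

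$$
\mathcal G=\{f\in\mathcal D(K)\mid F_i(f)\neq0\text{ for some }i\}.
$$

It is open by Lemma 1(b).

Take $\nu$ from Proposition 2, and densities $f_m\in\mathcal D(K)$ converging weakly to $\nu$. By Lemma 1(c), $F_i(f_m)\ne0$ for some $i$ and $m$. For any $f\in\mathcal D(K)$, the function $t\mapsto F_i((1-t)f+tf_m)$ is real analytic on $[0,1]$ and nonzero at $t=1$. It is therefore nonzero for arbitrarily small $t>0$, so $\mathcal G$ is dense. ∎

Combining Theorem 1 with Proposition 1 gives the following.

**Corollary 1.** *Let $T$ be a transformation family. Suppose that, for every $f$ in some nonempty open subset of $\mathcal D(K)$, the metric $g_f$ is flat wherever it is positive definite. Then $r\le d$ on $\Theta$. Near every point of a dense open subset of $\Theta$, there are coordinates in which $T|_K$ is affine in all but at most $d$ of the parameters.*

On the line, the rank condition is also sufficient.

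**Theorem 2.** *For a transformation family with $d=1$, the following are equivalent:*

(i) *$g_f$ is flat for every $f\in\mathcal D(K)$;*

(ii) *$g_f$ is flat for every $f$ in a nonempty open subset of $\mathcal D(K)$;*

(iii) *$r\le1$ on $\Theta$.*

*Suppose in addition that $T_\theta\in V_\theta$ for all $\theta$, as is the case when there are location and scale parameters. Then these conditions are equivalent to:*

(iv) *near every point of a dense open subset of $\Theta$, the family on $K$ has one of the forms*

$$
T=v\qquad\text{or}\qquad T=v+\sum_{j=0}^{\ell}\sigma_j\,\partial_\xi^j\gamma_\xi ,
$$

*with local coordinates $v$ or $(v,\sigma_0,\dots,\sigma_\ell,\xi)$, respectively. Here $v$ varies in a fixed finite-dimensional subspace $V_*\subset C(K)$ containing $1$, and $\xi\mapsto\gamma_\xi$ is a smooth curve in $C(K)$.*

*Remark 3.* Having only one nonlinear parameter is not sufficient. Consider $\mu+\sigma h_\xi+\tau h_{2\xi}$ with $\sigma,\tau>0$ and $\xi\ne0$. Here $\partial_\sigma^2T=0$ and $\partial_\sigma\partial_\xi T\notin V_\theta$. By (2), the $(\sigma,\xi)$-plane has negative curvature for every $f\in\mathcal D(K)$.

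*Proof of Theorem 2.* For $d=1$, equality holds in (1), so $g_f$ is positive definite and (2) applies. Clearly (i) implies (ii), and (ii) implies (iii) by Corollary 1.

If $r(\theta)\le1$, the symmetric form $\beta$ has a kernel of codimension at most one. Hence $\beta(X,Y)=\lambda(X)\lambda(Y)u$ for a linear form $\lambda$ and a function $u$, and (2) gives $R=0$. So (iii) implies (i).

The equivalence of (iii) and (iv) is the classical structure theorem for developable cones (compare [4, 13]). Appendix A proves it in our setting. ∎

Finally, we show that neither the threshold nor the bound in Theorem 1 can be improved. The examples also allow unbounded support. Restrict all tail indices to an open interval $\Xi\ni0$, and call a density on $\mathbb R^d$ *admissible* if the moment generating functions of its marginals are finite on $2\Xi$. Every $f\in\mathcal D(K)$ is admissible.

**Theorem 3.** *Let $d\ge1$, and let $f$ be any admissible density on $\mathbb R^d$.*

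(a) *A product of $d$ families from Example 1 has $r\equiv d$, and $g_f$ is flat. Its number of parameters can be arbitrarily large.*

(b) *Let $s\ge2$. The product of the family in Example 2 with $d-1$ families from Example 1 has $r\equiv s+d-1$. The metric $g_f$ has nonnegative sectional curvature, and $c_f\equiv s=r-d+1$.*

*Proof.* By Example 3, it suffices to treat $d=1$. The bound $|h_\xi^{(j)}(z)|\le|z|^{j+1}\max(1,e^{\xi z})$ and admissibility show that $\theta\mapsto T_\theta$ is smooth into $L^2(f)$. It is an immersion by the linear independence noted in Section 2.2. So (2) applies.

In Example 1, $\beta(X,Y)$ equals $d\xi(X)\,d\xi(Y)$ times a function independent of $X$ and $Y$. Hence $R=0$, which proves (a).

In Example 2, let $u_j$ be the component of $h^{(2)}_{\xi_j}$ orthogonal to $V_\theta$ in $L^2(f)$. Put $x_j=d\xi_j(X)$ and $y_j=d\xi_j(Y)$. By (2) and (3),

$$
R(X,Y,X,Y)=\sum_{i<j}\sigma_i\sigma_j\langle u_i,u_j\rangle\,(x_iy_j-x_jy_i)^2 . \tag{9}
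$$

We claim that $\langle u_i,u_j\rangle>0$. Fix distinct points $z_0,\dots,z_n$, where $n=2s+1$. Let $D(\eta)$ be the determinant of the values at these points of the $n+1$ functions

$$
1,\ h_{\xi_1},\ h_{\xi_1}^{(1)},\ \dots,\ h_{\xi_s},\ h^{(1)}_{\xi_s},\ h_\eta .
$$

Repeated columns give $D(\xi_j)=D'(\xi_j)=0$.

Recall that a nonzero exponential polynomial $\sum_kQ_k(z)e^{\eta_kz}$, with real $\eta_k$, has fewer than $\sum_k(\deg Q_k+1)$ real zeros [12, Part V, Problem 75]. Suppose that $D(\eta)=0$ for some $\eta\notin\{\xi_1,\dots,\xi_s\}$, or that $D''(\xi_j)=0$. Then a nontrivial combination of the corresponding $n+1$ functions has $n+1$ zeros. Its derivative is a nonzero exponential polynomial with $\sum_k(\deg Q_k+1)\le n$, and it has $n$ zeros by Rolle's theorem. This is impossible.

So $D$ vanishes only at the $\xi_j$, each time to order exactly two. It therefore never changes sign, and $D''(\xi_i)D''(\xi_j)>0$.

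Let $\Gamma$ be the Gram matrix in $L^2(f)$ of the first $n$ functions in the list. The Schur complement formula and the integral Cauchy–Binet (Andréief) identity [7] give

$$
\det\Gamma\cdot\langle u_i,u_j\rangle=\frac1{(n+1)!}\int_{\mathbb R^{n+1}}D''(\xi_i)\,D''(\xi_j)\prod_{m=0}^nf(z_m)\,dz_m>0 .
$$

This proves the claim, so (9) is nonnegative.

If $R(X,\cdot,\cdot,\cdot)=0$, then (9) gives $x\wedge y=0$ for all $y\in\mathbb R^s$. Since $s\ge2$, this forces $x=0$. Conversely, $x=0$ implies $\beta(X,\cdot)=0$. Hence $c_f=s$. ∎

**Example 4.** (Wakeby distribution) In Example 2, take $s=2$, $\xi_1<\xi_2<1/2$ and a standard exponential variable $Z$. Let $\lambda_j$ be the standard deviation of $\sigma_jh_{\xi_j}(Z)$. The correlation of these two terms is

$$
\rho=\frac{\sqrt{(1-2\xi_1)(1-2\xi_2)}}{1-\xi_1-\xi_2}\in(0,1).
$$

Appendix B shows that the plane orthogonal to $N_\theta$ has sectional curvature

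$$
\kappa=\frac{4\rho}{(1-\rho^2)\lambda_1\lambda_2}\ \ge\ \frac{8\rho}{(1-\rho)\operatorname{Var}T_\theta(Z)}, \tag{10}
$$

with equality exactly when $\lambda_1=\lambda_2$. Each term alone generates a generalized Pareto model, which is flat by [3].

## 5 Discussion

The flatness found in [3] comes from a Gauss map of rank one. For univariate families with a location parameter, Theorem 2 shows that rank at most one is the only way to be flat for all base densities. The obstruction counts nonlinear directions, and places no limit on the total number of parameters.

The authors of [3] ask for a natural multivariate extension of their model. Applying their transformations to each coordinate keeps the model flat for every admissible base density, whatever its copula. By Corollary 1, no transformation family with this property has a larger Gauss rank, even if it mixes the coordinates.

We have not classified the flat families when $d\ge2$. There the condition $r\le d$ is necessary but not sufficient, because the projection onto gradients creates curvature of its own. For instance, the family $\mu+Az$ with $A$ symmetric positive definite has $r=0$, yet it generates the curved Gaussian model [14]. It would be interesting to know whether every family with $r=d$ that is flat for all base densities is locally a product, after a rotation and a fixed change of the base variable.

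## Appendix A. The normal form in Theorem 2

Assume (iv). In the first form, $r=0$. In the second, (T2) forces $\sigma_\ell\ne0$, so $V_\theta=V_*+\operatorname{span}(\gamma_\xi,\dots,\partial_\xi^{\ell+1}\gamma_\xi)$ depends only on $\xi$. Thus $r\le1$ on a dense set, and hence everywhere by lower semicontinuity.

Assume (iii), and work on a small open set where $r$ is constant. If $r=0$, then $V_\theta=V_*$ is constant. Since $T_\theta\in V_*$, condition (T2) gives the first form.

If $r=1$, Proposition 1 gives a smooth curve of subspaces $V_0(\xi)=V_\theta$. Write $'$ for $d/d\xi$, and define $V_{j+1}$ as the kernel of the linear map

$$
V_j\to C(K)/V_j,\qquad v\mapsto v'\bmod V_j .
$$

At each of the finitely many steps, we remove a closed nowhere dense set of values of $\xi$ so that the kernel has locally constant dimension and is smooth.

The space $V_1$ is the space $L$ in the proof of Proposition 1, so it has codimension one in $V_0$. Differentiation induces injections $V_{j+1}/V_{j+2}\to V_j/V_{j+1}$. Hence the dimension drops by exactly one at each step, until the first $m\ge1$ with $V_{m+1}=V_m$. The space $V_*=V_m$ is closed under differentiation of sections, so it is locally constant. It contains $1$, because every $V_j$ does.

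Choose a local section $\gamma$ of $V_{m-1}$ that lies outside $V_*$. By induction, $\partial_\xi^j\gamma\in V_{m-1-j}\setminus V_{m-j}$ for $0\le j\le m-1$.

Both $T$ and $\partial_\xi T$ lie in $V_0$, so $T\in V_1$. We must have $m\ge2$, since otherwise $T$ would stay in the fixed $(n-1)$-dimensional space $V_*$, contrary to (T2). Therefore

$$
T\in V_1=V_*\oplus\operatorname{span}(\gamma,\dots,\partial_\xi^{m-2}\gamma).
$$

By (T2), the $n-1$ coefficients of $T$ in this decomposition, together with $\xi$, are local coordinates. This is the second form, with $\ell=m-2$. ∎

## Appendix B. Proof of (10)

For $x<1/2$, put $w_x=(1-x)\big(h_x(Z)-\mathbb Eh_x(Z)\big)$. From $\mathbb Ee^{xZ}=1/(1-x)$ we get $\langle w_x,w_y\rangle=1/(1-x-y)$. With $b_\xi(x)=(x-\xi)/(1-x-\xi)$, a direct computation gives

$$
\langle w_x,w_y\rangle-\frac{\langle w_x,w_\xi\rangle\langle w_\xi,w_y\rangle}{\|w_\xi\|^2}=b_\xi(x)\,b_\xi(y)\,\langle w_x,w_y\rangle .
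$$

So projecting away $w_\xi$ turns the curve $w_x$ into $b_\xi(x)w_x$, up to a linear isometry. Put $b=b_{\xi_1}b_{\xi_2}$, $q_j=b'(\xi_j)\neq0$ and $\tau_j=\sigma_j/(1-\xi_j)$.

The image of $N_\theta$ in $V_\theta$ is spanned by $1,w_{\xi_1},w_{\xi_2}$. Projecting it away turns $w_x$ into $b(x)w_x$, and hence turns $\partial_{\xi_j}T$ into $\tau_jq_jw_{\xi_j}$. Projecting away these two vectors as well gives the curve $b(x)^2w_x$. Under this second projection, $\partial_{\xi_j}^2T$ becomes $2\tau_jq_j^2w_{\xi_j}$. By (9),

$$
\kappa=\frac{4\tau_1\tau_2q_1^2q_2^2\,\langle w_{\xi_1},w_{\xi_2}\rangle}{\tau_1^2\tau_2^2q_1^2q_2^2\,\|w_{\xi_1}\|^2\|w_{\xi_2}\|^2(1-\rho^2)}=\frac{4\rho}{(1-\rho^2)\lambda_1\lambda_2},
$$

because $\lambda_j=\tau_j\|w_{\xi_j}\|$. The inequality in (10) follows from

$$
\operatorname{Var}T_\theta(Z)=\lambda_1^2+\lambda_2^2+2\rho\lambda_1\lambda_2\ge2(1+\rho)\lambda_1\lambda_2 .
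$$

∎

## References

1. S. Amari and T. Matsuda, Information geometry of Wasserstein statistics on shapes and affine deformations, arXiv:2307.12508.
2. S.-S. Chern and N. H. Kuiper, Some theorems on the isometric imbedding of compact Riemann manifolds in Euclidean space, *Ann. of Math.* 56 (1952), 422–430.
3. A. Fukushi, Y. Nakanishi-Ohno and T. Matsuda, Flatness of location-scale-shape models under the Wasserstein metric, arXiv:2511.09959.
4. P. Griffiths and J. Harris, Algebraic geometry and local differential geometry, *Ann. Sci. École Norm. Sup.* 12 (1979).
5. J. R. M. Hosking and J. R. Wallis, *Regional Frequency Analysis*, Cambridge University Press, 1997.
6. P. Hougaard, Covariance stabilizing transformations in nonlinear regression, *Scand. J. Statist.* 13 (1986).
7. S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, 1968.
8. W. Li and J. Zhao, Wasserstein information matrix, arXiv:1910.11248.
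9. J. D. Moore, Submanifolds of constant positive curvature I, *Duke Math. J.* 44 (1977), 449–484.
10. F. Otto, The geometry of dissipative evolution equations: the porous medium equation, *Comm. Partial Differential Equations* 26 (2001), 101–174.
11. A. Pázman, A classification of nonlinear regression models and parameter confidence regions, *Kybernetika* 28 (1992), 444–453.
12. G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.
13. M. Raffaelli, Classification of rank-one submanifolds, arXiv:2209.00888.
14. A. Takatsu, On Wasserstein geometry of the space of Gaussian measures, arXiv:0801.2250.
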